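# Exact Rates and Hardness of Class Probability Matching for Label Shift Adaptation with Absent Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In label shift adaptation, *class probability matching* (CPM) estimates the class probability ratio by fitting one equation per class in the least squares sense. Its analysis assumes that the target-to-source ratio of feature densities is bounded below. When some classes are absent from the target domain, this means that no input can be confidently assigned to them. We determine what CPM does without this assumption. Let $\eta$ be the source error plus the reciprocal of the target sample size, and let $\beta\in(0,1)$ be the exponent of the small value bound. The worst-case excess cross-entropy risk of CPM is of exact order $\eta^{\beta/(1+\beta)}$, whereas the minimax rate is $\eta$. With one absent class and a density ratio whose lower tail has exponent $\beta$, the error converges to the negative part of a $(1+\beta)$-stable law, and the matching equations are solvable with probability tending to $\beta/(1+\beta)$. From the computational perspective, the CPM objective on $n$ target points is NP-hard to approximate within a factor $n^{2-\xi}$ for every $\xi>0$. Finally, one pseudo-observation per class reduces matching to a concave maximization. After small weights are pruned, this estimator attains the minimax rate with no small value bound and no condition on the density ratio.

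## 1 Introduction

A classifier is often deployed on a population whose class frequencies differ from those of its training data, and for which no labels are available. *Label shift* [11] models this situation: the source distribution $P$ and the target distribution $Q$ have the same class-conditional distributions but different class probabilities. Adapting the classifier then amounts to estimating the ratio $w^*(y)=q(y)/p(y)$ for each of the $M$ classes.

Feature probability matching methods [18, 9, 3] estimate this ratio from linear moment equations. Maximum likelihood methods [11, 1, 8] fit a mixture to the target features. Wen, Betken and Hang [16] proposed a third approach, based on the representation
$$
p(y)=\mathbb E_{X\sim Q_X}\frac{p(y|X)}{\sum_{m=1}^M w^*(m)\,p(m|X)},\qquad y\in[M]. \tag{1}
$$
Their *class probability matching* (CPM) estimator minimizes the squared distance between empirical versions of the two sides over nonnegative weights. For its combination with truncated kernel logistic regression, called CPMKM, they state optimal rates for the cross-entropy (CE) loss.

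Equations (1) are also the likelihood equations of the mixture. Hence CPM can differ from maximum likelihood only if the latter gives some class zero weight. This points to target domains with absent classes, which is the setting of every experiment in [16]. There, however, the marginal ratio assumption of [16] is restrictive: it bounds the denominator in (1) from below, so the present classes must remain plausible at every input. It is therefore natural to ask:

> *What does it cost, statistically and computationally, to keep matching the equations of classes that are absent from the target domain?*

The statistical cost turns out to be governed by the small value bound [5], which in [16] affects only the source term of the rate. Our contributions are as follows.

*(i)* We find the exact worst-case rate of CPM for every small value exponent $\beta\in(0,1)$. Its excess CE risk is the optimal rate raised to the power $\beta/(1+\beta)$. The lower bound holds for every sufficiently accurate truncated classifier. We also derive the limit law of CPM and the limiting probability that its equations have a solution.

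*(ii)* We show that approximate matching is NP-hard, although an exact match, when there is one, maximizes a concave function. It is hard even to distinguish instances that can be matched almost perfectly from instances in which some class is always missed by a constant fraction.

*(iii)* We show that adding one pseudo-observation per class and pruning small weights removes both costs. The resulting rate is minimax optimal up to constants. It needs none of the strong density, marginal ratio and regularity assumptions of [16].

Section 2 fixes the setting, and Section 3 describes the estimators. Section 4 states the main results and compares them with earlier work. Section 5 contains the error analysis, and Section 6 gives two examples. The proofs are in Section 7, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $[M]=\{1,\dots,M\}$, $\Delta^{M-1}$ for the probability simplex, $e_y$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or operator norm. Inequalities between vectors are coordinatewise. The symbols $\mathbb E_P$ and $\mathbb E_Q$ denote integration against $P_X$ and $Q_X$. The average over the target sample is $\mathbb E_n$, and the expectation over that sample is $\mathbb E$. The relations $\lesssim,\gtrsim,\asymp$ and the letters $c,C$ involve positive constants that depend only on $M$ and on the constants $\tau,\sigma,\beta,c_\beta$ of the assumptions in force.

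### 2.2 Label Shift Adaptation

Let $P$ and $Q$ be distributions on $\mathcal X\times[M]$ with class probability vectors $p>0$ and $q$.

**Assumption 1 (Label Shift).** $Q(\cdot\,|\,Y=y)=P(\cdot\,|\,Y=y)$ whenever $q_y>0$.

Let $S=\{y:q_y>0\}$ be the set of present classes and $A=[M]\setminus S$ the set of absent classes. Both are unknown. Write $a(x)=p(\cdot|x)$ and $w^*_y=q_y/p_y$. Then
$$
u(x):=w^*\cdot a(x)=\frac{dQ_X}{dP_X}(x),\qquad q(y|x)=\frac{w_y^*a_y(x)}{u(x)}.
$$
The source data provide a classifier $b=\widehat p(\cdot|\cdot):\mathcal X\to\Delta^{M-1}$ and a positive estimate $\pi\in\Delta^{M-1}$ of $p$. We condition on the source data, so $b$ and $\pi$ are fixed. We also observe $n=n_q$ independent points $X_1,\dots,X_n$ from $Q_X$.

A weight vector $w\ge0$ defines the predictor $\widehat q_w(y|x)=w_yb_y(x)/(w\cdot b(x))$. Its excess CE risk is
$$
\mathcal E(w):=\mathbb E_Q\,\mathrm{KL}\bigl(q(\cdot|X)\,\big\|\,\widehat q_w(\cdot|X)\bigr),
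$$
with $\mathcal E(w)=\infty$ if the predictor is not defined $Q_X$-almost surely.

### 2.3 Class Probability Matching

On $\mathcal W=\{w\ge0: w\cdot b(X_i)>0\text{ for all }i\}$ define
$$
g(w):=\mathbb E_n\frac{b}{w\cdot b},\qquad F(w):=\|g(w)-\pi\|^2 .
$$
The CPM estimator $\widehat w$ of [16] is any minimizer of $F$ on $\mathcal W$. We let it be arbitrary if there is none. Note that $w\cdot g(w)=1$, that $g(\lambda w)=g(w)/\lambda$, and that each $g_y$ is nonincreasing in every coordinate of $w$.

At the population level,
$$
\mathbb E_Q\frac{a_y}{u}=p_y-P\bigl(Y=y,\ u(X)=0\bigr). \tag{2}
$$
For $y\in S$, the last term vanishes and $a_y/u\le1/w_y^*$. For $y\in A$, the ratio $a_y/u$ can be unbounded, and much of its mean can come from points that the target sample rarely visits. The equation of an absent class then shows a deficit. Its own weight is already zero and cannot be lowered, so CPM responds by moving the other weights.

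## 3 Methodology

### 3.1 Class Probability Matching and Maximum Likelihood

For $\nu\in\{0,1\}$, let $w^{(\nu)}$ maximize over $w\ge0$ the concave function
$$
L_\nu(w):=\mathbb E_n\log(w\cdot b)+\frac{\nu}{n}\sum_{y=1}^M\log w_y-w\cdot\pi ,
$$
where the middle term is omitted if $\nu=0$. A maximizer exists because $\pi>0$. The optimality conditions give
$$
g(w^{(\nu)})\le\pi,\qquad g_y(w^{(\nu)})=\pi_y-\frac{\nu}{n\,w^{(\nu)}_y}\ \text{ if } w^{(\nu)}_y>0,\qquad w^{(\nu)}\cdot\pi=1+\frac{\nu M}{n}. \tag{3}
$$
Thus $w^{(0)}$ is the maximum likelihood estimator of [11, 1, 8]. The following observation is elementary; see [15] for related results on exact fits.

**Proposition 1.** *Suppose that the vectors $b(X_i)$ span $\mathbb R^M$. If $g(w)=\pi$ has a solution in $\mathcal W$, then it is unique and equals both $\widehat w$ and $w^{(0)}$. Otherwise, $w^{(0)}$ and every minimizer of $F$ have a zero coordinate.*

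Indeed, $J(w):=-\nabla g(w)=\mathbb E_n[bb^\top/(w\cdot b)^2]$ is positive definite. Hence $L_0$ is strictly concave, and both $\nabla L_0=g-\pi$ and $\nabla F=-2J(g-\pi)$ vanish exactly when $g=\pi$.

### 3.2 Smoothed Class Probability Matching

Append to the target sample $M$ fictitious points with classifier outputs $e_1,\dots,e_M$. The enlarged sample spans $\mathbb R^M$, and its domain $\mathcal W$ is the open orthant. By (3), its matching equations are always solvable, with solution $\frac{n}{n+M}w^{(1)}$. This is the only stationary point of its least squares objective. The scalar factor does not affect the predictor, so we work with $w^{(1)}$. Up to scaling, it is the posterior mode under a Dirichlet prior, an estimator used for prior shift by Šulc and Matas [14].

Given a lower bound $\tau$ on the nonzero class probabilities, let $w^\flat$ be obtained from $w$ by setting all coordinates below $\tau/2$ to zero.

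> **Algorithm 1 (Smoothed CPM).**
> **Input:** $b$, $\pi$, $\tau$ and the target sample.
> 1. Solve $g_y(w)+1/(nw_y)=\pi_y$, $y\in[M]$, by maximizing $L_1$.
> 2. Prune the solution $w$ to $w^\flat$.
>
> **Output:** the predictor $\widehat q_{w^\flat}$.

## 4 Theoretical Results

### 4.1 Convergence Rates of CPM in the Target Domain

**Assumption 2.** There are constants $\tau,\sigma>0$ such that:

*(i)* **[Class Probabilities]** $p_y\ge\tau$ for all $y$, and $q_y\ge\tau$ for $y\in S$.

*(ii)* **[Linear Independence]** The smallest eigenvalue of $\mathbb E_P[aa^\top]$ is at least $\sigma$.

Every pair with linearly independent class-conditional distributions satisfies this for some $\tau$ and $\sigma$.

**Assumption 3 (Source Error).** $\mathbb E_P\,\mathrm{KL}(a\|b)\le\varepsilon$ and $\|\pi-p\|^2\le\varepsilon$.

The first quantity is the excess CE risk in the source domain. Throughout, we set
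$$
\eta:=\varepsilon+1/n
$$
and suppose that $\eta\le1$.

**Assumption 4 (Small Value Bound).** $P_X(a_y\le t)\le c_\beta t^\beta$ for all $t>0$ and $y\in[M]$.

**Theorem 1.** *Let Assumptions 1–4 hold with $\beta>0$, and put*
$$
r:=\begin{cases}\eta^{\beta/(1+\beta)},&\beta<1,\\ \sqrt{\eta\log(e/\eta)},&\beta=1,\\ \sqrt\eta,&\beta>1.\end{cases}
$$
*Then*
$$
\mathbb E\bigl[\|\widehat w-w^*\|^2\wedge1\bigr]\lesssim r^2,\qquad \mathbb E\bigl[\mathcal E(\widehat w)\wedge1\bigr]\lesssim r,\qquad \mathbb E\bigl[\mathcal E(\widehat w^\flat)\wedge1\bigr]\lesssim r^2 .
$$

For $\beta<1$, all three bounds are sharp. In the next theorem $t_0$ is the truncation level of the classifier, and $t_0=0$ means no truncation.

**Theorem 2.** *Let $M\ge4$ and $\beta\in(0,1)$. There are constants $\tau,\sigma,c_\beta,c>0$, depending only on $M$ and $\beta$, with the following property. Let $t_0\ge0$ and $n$ satisfy*
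$$
\rho:=t_0+n^{-1/(1+\beta)}\le c .
$$
*Then some pair $(P,Q)$ on $M+1$ feature points satisfies Assumptions 1, 2 and 4, and is such that, for every $(b,\pi)$ with $b\ge t_0\mathbf 1$ and source error $\varepsilon\le c\rho^{2\beta}$,*
$$
\|\widehat w-w^*\|^2\gtrsim\rho^{2\beta},\qquad \mathcal E(\widehat w)\gtrsim\rho^{\beta},\qquad \mathcal E(\widehat w^\flat)\gtrsim\rho^{2\beta}
$$
*with probability at least $1/2$. In particular, the bounds of Theorem 1 are attained up to constants whenever $\eta$ is small enough.*

The slow rate also occurs for fixed distributions and an exactly known source. There we can identify the limit law.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $A=\{M\}$, $b=a$ and $\pi=p$. Suppose that $P_X(u\le t)\sim c_0t^\beta$ as $t\downarrow0$, where $c_0>0$ and $\beta\in(0,1)$. Define*
$$
B:=\mathbb E_P\bigl[a\,a_S^\top/u\bigr]\in\mathbb R^{M\times(M-1)},\qquad \omega:=(B^\top B)^{-1}B^\top e_M .
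$$
*Let $Z$ be the mean-zero $(1+\beta)$-stable variable with Lévy measure $c_0\beta z^{-2-\beta}dz$ on $(0,\infty)$. Then $\omega\ne0$ and*
$$
n^{\beta/(1+\beta)}(\widehat w-w^*)\ \xrightarrow{\ d\ }\ (Z\wedge0)\,(\omega,0).
$$
*Moreover, the probability that $g(w)=p$ has a solution in $\mathcal W$ tends to $\beta/(1+\beta)$.*

### 4.2 Hardness of Approximate Matching

Here the number of classes is part of the input.

**Theorem 4.** *Fix $\xi\in(0,1)$. Given strictly positive rational vectors $b(X_1),\dots,b(X_n)\in\Delta^{M-1}$ and uniform $\pi$, it is NP-hard to distinguish between the following cases:*

*(a) some $w\in\mathcal W$ satisfies $\max_y|g_y(w)/\pi_y-1|\le n^{-1+\xi}$;*

*(b) every $w\in\mathcal W$ satisfies $\max_y|g_y(w)/\pi_y-1|\ge1/200$.*

*It is also NP-hard to approximate $\min F$ within a factor $n^{2-\xi}$.*

### 4.3 Convergence Rates of Smoothed CPM in the Target Domain

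The next result does not use Assumption 4, and it allows $P_X(u=0)>0$.

**Theorem 5.** *Let Assumptions 1–3 hold, and let $w=w^{(\nu)}$ with $\nu\in\{0,1\}$. Then*
$$
\mathbb E\bigl[\|w-w^*\|^2\wedge1\bigr]\lesssim\eta,\qquad \mathbb E\bigl[\mathcal E(w)\wedge1\bigr]\lesssim\sqrt\eta,\qquad \mathbb E\bigl[\mathcal E(w^\flat)\wedge1\bigr]\lesssim\eta .
$$

A standard two-point argument shows that Algorithm 1 is optimal.

**Theorem 6.** *Let $M\ge3$ and $\beta>0$. Let $\tau,\sigma$ be small enough and $c_\beta$ large enough, depending on $M$ and $\beta$. For every predictor computed from $b$, $\pi$ and the target sample, the supremum over Assumptions 1–4 of its expected excess CE risk, truncated at one, is $\gtrsim\eta$. The same holds for the squared error of every estimator of $w^*$.*

### 4.4 Comments and Discussions

#### 4.4.1 Comments on Convergence Rates for CPMKM

For $\alpha$-Hölder conditional probabilities on $\mathbb R^d$ and $\beta\in(0,1)$, CPMKM truncates its classifier at $t_0\asymp n_p^{-\alpha/((1+\beta)\alpha+d)}$, where $n_p$ is the source sample size. Up to arbitrarily small powers of $n_p$ and logarithms, [16] states a source error $t_0^{1+\beta}$ and a target risk
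$$
n_p^{-\frac{(1+\beta)\alpha}{(1+\beta)\alpha+d}}+n_q^{-1}.
$$
The feature points of Theorem 2 can be fixed in $\mathbb R^d$, so its conditional probabilities have uniformly Hölder extensions. Moreover, $t_0^{1+\beta}$ is polynomially smaller than $t_0^{2\beta}$. Hence, whenever the classifier achieves the stated source error, Theorem 2 gives
$$
\mathcal E(\widehat w)\gtrsim n_p^{-\frac{\beta\alpha}{(1+\beta)\alpha+d}}+n_q^{-\frac{\beta}{1+\beta}}
$$
with probability at least $1/2$. These distributions do not satisfy the marginal ratio assumption with a uniform constant, so there is no contradiction with [16]. Rather, a lower bound on the denominator in (1) is essential for CPM, while Theorem 5 shows that the adaptation problem does not need one.

Related CE rates appear in [17], and minimax rates for the classification loss under a strong density assumption appear in [10]. Our proofs use no result from [16] or from these papers.

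#### 4.4.2 Comparison with Maximum Likelihood and Feature Matching

The finite-sample analysis of maximum likelihood in [8] assumes that $w\cdot b(x)$ is bounded below on the target support, at both the population and the estimated weights. This is also the source of the regularity assumption in [16]. Theorem 5 removes that condition under Assumption 2.

Confusion matrix methods [9, 3] average bounded functions and so avoid heavy tails. They need a confusion matrix estimated from labeled source data, whereas Algorithm 1 uses only $b$ and $\pi$ from the source. Treating absent classes by a separate selection step is also proposed in [20].

#### 4.4.3 Comments on Boundary Asymptotics

Classical boundary theory for likelihood [13] and moment estimators [2] assumes finite variances and yields root-$n$ limits. For two-component mixtures whose density ratio is attracted to a $\kappa$-stable law, Battey, McCullagh and Xiang [4] showed that the maximum likelihood weight is positive with limiting probability $1-1/\kappa$. The solvability probability in Theorem 3 is the multi-class counterpart of their result. The new phenomenon is that CPM transmits the stable fluctuation to the *present* classes, which maximum likelihood estimates at the root-$n$ rate.

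## 5 Error Analysis

### 5.1 Error Analysis for Class Probability Ratio Estimation

The analysis rests on the identity
$$
\bigl(g(w')-g(w)\bigr)\cdot(w-w')=\mathbb E_n\frac{((w-w')\cdot b)^2}{(w\cdot b)(w'\cdot b)},\qquad w,w'\in\mathcal W. \tag{4}
$$
It localizes the global minimizer of $F$ without any convexity of $F$.

**Lemma 1.** *Let $\pi_{\min}=\min_y\pi_y$, and let $w'\in\mathcal W$ satisfy $R:=\|g(w')-\pi\|\le\pi_{\min}/2$. Then $F$ has a minimizer, and every minimizer satisfies*
$$
\mathbb E_n\frac{((\widehat w-w')\cdot b)^2}{w'\cdot b}\le\frac{4R}{\pi_{\min}}\|\widehat w-w'\| .
$$

The residual at $w^*$ may have heavy tails, so we compare with weights whose absent coordinates are slightly positive. Put $v:=w^*\cdot b$. The next lemma provides the necessary curvature.

**Lemma 2.** *Let Assumptions 1–3 hold, and let $t\in(0,1]$ with $\eta/t$ below a small constant. With probability at least $1-C(\eta/t)^2$,*
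$$
\mathbb E_n\frac{(z\cdot b)^2}{v+t}+\mathbb E_P\frac{t\,(z\cdot b)^2}{v+t}\ge\frac\sigma2\|z\|^2\qquad\text{for all }z\in\mathbb R^M .
$$

Together they give a bound for an arbitrary distribution of the density ratio $u$.

**Proposition 2.** *Let Assumptions 1–3 hold. If $0<t\le\sqrt\eta$ and $\mathbb E_P[t/(u+t)]\le C_0\eta/t$, then*
$$
\mathbb E\bigl[\|\widehat w-w^*\|^2\wedge1\bigr]\lesssim(\eta/t)^2,
$$
*with a constant that also depends on $C_0$.*

### 5.2 Error Analysis in the Target Domain

Errors on present classes enter the CE risk quadratically, while weight on absent classes enters linearly.

**Proposition 3.** *Let Assumptions 1–3 hold. If $w\ge0$ and $\|w-w^*\|<\tau/2$, then*
$$
\mathcal E(w)\lesssim\varepsilon+\|w-w^*\|^2+\sum_{y\in A}w_y,\qquad \mathcal E(w^\flat)\lesssim\varepsilon+\|w-w^*\|^2 .
$$

## 6 Examples

### 6.1 A Linear Logistic Model

Let three classes be exponentially distributed with rates $\lambda_1,\lambda_2,\lambda_3$, where $2\lambda_3<\lambda_1<\lambda_2$, and let only class 3 be absent. The log-odds are affine in $x$. The function $u$ is positive and continuous, and as $x\to\infty$,
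$$
u(x)\sim c\,e^{-(\lambda_1-\lambda_3)x},\qquad P_X(X>x)\sim p_3e^{-\lambda_3x}.
$$
Theorem 3 therefore applies with $\beta=\lambda_3/(\lambda_1-\lambda_3)$, and CPM converges at the rate $n^{-\lambda_3/\lambda_1}$. If the absent class has ten times the mean of class 1, this is $n^{-1/10}$, against $n^{-1/2}$ for smoothed CPM.

Renormalizing $\widehat w$ does not remove the error. As $\lambda_2\to\infty$, dominated convergence gives $B_{12}=B_{21}\to0$ and $B_{32}\to0$. Since $Bw_S^*=p$, the vector $\omega$ tends to a positive multiple of $(1,0)$. It is therefore not parallel to $w^*_S$ for large $\lambda_2$.

### 6.2 Other Discrepancies

If $P_X(u=0)>0$ is allowed, no other way of measuring the mismatch repairs CPM. Let $p$ be uniform on three classes, and let $D\ge0$ be any function such that $D(g^k)\to0$ if and only if $g^k\to p$. On four feature points, take as class-conditional distributions the linearly independent columns of
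$$
\frac1{9K+6}\begin{pmatrix}9K&9K&0\\4&2&4K\\2&4&4K\\0&0&K+6\end{pmatrix},
$$
and let $q=(1/2,1/2,0)$. The population map $\bar g(w)=\mathbb E_Q[a/(w\cdot a)]$ satisfies
$$
\bar g(w^*)=\frac13\Bigl(1,1,\frac{8K}{9K+6}\Bigr),\qquad \bar g(3,0,0)=\frac{(K+2/3,\ K+5/6,\ K)}{3K+2}.
$$
All multiples of the first vector stay a fixed distance from $p$, while the second tends to $p$ as $K\to\infty$. For large $K$, the criterion $D(\bar g(w))$ thus prefers $(3,0,0)$ to every multiple of $w^*$. In view of (2), this also shows that (1), and the identifiability statement [16, Theorem 6], require $P_X\ll Q_X$.

## 7 Proofs

For $y\in S$ we have $\tau\le w_y^*\le1/\tau$, and hence $a_y\le u/\tau$ and $b_y\le v/\tau$. Put $h:=|\sqrt u-\sqrt v|$. The triangle inequality gives $h^2\le\sum_yw_y^*(\sqrt{a_y}-\sqrt{b_y})^2$. Since $\sum_y(\sqrt{a_y}-\sqrt{b_y})^2\le\mathrm{KL}(a\|b)$, we obtain
$$
\mathbb E_Ph^2\le\varepsilon/\tau,\qquad \mathbb E_P\|a-b\|^2\le4\varepsilon,\qquad \|\mathbb E_Pb-\pi\|\le3\sqrt\varepsilon . \tag{5}
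$$
We also use the pointwise inequalities
$$
|u-v|\le2h\sqrt v+h^2,\qquad u\le2v+2h^2 . \tag{6}
$$
Finiteness of the source error implies that $v>0$ holds $Q_X$-almost surely.

### 7.1 Proofs Related to Section 5

**Proof of Lemma 1.** On $\{F\le R^2\}$ we have $g_y(w)\ge\pi_{\min}/2$ for all $y$. Since $w\cdot g(w)=1$, this gives $\|w\|_1\le2/\pi_{\min}$. On the same set, $\mathbb E_n[1/(w\cdot b)]=\sum_yg_y(w)$ is bounded, so all denominators stay away from zero. The set is therefore compact, and a minimizer exists. Now apply (4), using $\widehat w\cdot b\le2/\pi_{\min}$ and $\|g(w')-g(\widehat w)\|\le2R$. ∎

**Proof of Lemma 2.** The expectation of the matrix of the quadratic form is
$$
\mathbb E_P\frac{(u+t)\,bb^\top}{v+t}=\mathbb E_P[aa^\top]+\mathbb E_P[bb^\top-aa^\top]+\mathbb E_P\frac{(u-v)\,bb^\top}{v+t}.
$$
By (5), the second term has norm $\lesssim\sqrt\varepsilon$. By (6), the third has norm at most
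$$
\mathbb E_P\frac{|u-v|}{v+t}\le\frac{2\mathbb E_Ph}{\sqrt t}+\frac{\mathbb E_Ph^2}{t}\lesssim\sqrt{\eta/t}.
$$
So the smallest eigenvalue of the expectation is at least $3\sigma/4$.

Each entry of $bb^\top/(v+t)$ lies in $[0,1/t]$ and has $Q_X$-mean at most $\mathbb E_P[u/(v+t)]\le2$. Its variance is thus at most $2/t$. By Bernstein's inequality, all empirical entries are within $\sigma/(4M)$ of their means, except with probability $2M^2e^{-cnt}$. Since $nt\ge t/\eta$, this probability is $\lesssim(\eta/t)^2$. ∎

**Proof of Proposition 2.** Put $r=\eta/t$, so that $t\le\sqrt\eta\le r$. We may assume that $r$ is below a small constant, and then $\pi_{\min}\ge\tau/2$. Let $w'=w^*+t\mathbf 1$, so that $w'\cdot b=v+t$. By (6), $(u+t)/(v+t)\le2+2h^2/t$. Hence
$$
\varphi:=\mathbb E_P\frac t{v+t}\le2\,\mathbb E_P\frac t{u+t}+\frac{2\mathbb E_Ph^2}t\lesssim r .
$$
Using (5), (6) and the Cauchy–Schwarz inequality,
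$$
\bigl|\mathbb Eg_y(w')-\mathbb E_Pb_y\bigr|\le\mathbb E_P\frac{t+|u-v|}{v+t}\le\varphi+2\sqrt{\frac{\varphi\,\mathbb E_Ph^2}{t}}+\frac{\mathbb E_Ph^2}t\lesssim r,
$$
$$
\operatorname{Var}g_y(w')\le\frac1n\mathbb E_P\frac u{(v+t)^2}\le\frac2n\Bigl(\frac\varphi t+\frac{\mathbb E_Ph^2}{t^2}\Bigr)\lesssim r^2 .
$$
Thus $R=\|g(w')-\pi\|$ satisfies $\mathbb ER^2\lesssim r^2$.

Outside an event of probability $\lesssim r^2$, we have $R\le\tau/4$ and the conclusion of Lemma 2. Lemma 1 then gives
$$
(\sigma/2-\varphi)\|\widehat w-w'\|^2\le(8R/\tau)\|\widehat w-w'\| .
$$
Therefore $\|\widehat w-w^*\|\lesssim R+t$ outside that event, which proves the claim. ∎

**Proof of Proposition 3.** Since $u\log((w\cdot b)/u)\le w\cdot b-u$,
$$
\mathcal E(w)\le\sum_y\mathbb E_P\Bigl[w_y^*a_y\log\frac{w_y^*a_y}{w_yb_y}-w_y^*a_y+w_yb_y\Bigr].
$$
The right-hand side equals
$$
\sum_yw_y^*\,\mathbb E_P\Bigl[a_y\log\frac{a_y}{b_y}-a_y+b_y\Bigr]+\sum_yp_y\Bigl[w_y^*\log\frac{w_y^*}{w_y}-w_y^*+w_y\Bigr]+(w-w^*)\cdot\mathbb E_P[b-a].
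$$
The brackets in the first sum are nonnegative, so that sum is at most $\varepsilon/\tau$. In the second sum, the bracket is $\lesssim(w_y-w_y^*)^2$ for $y\in S$ and equals $w_y$ for $y\in A$. The last term is at most $\|w-w^*\|^2+\varepsilon$. This proves the first bound. Pruning sets the coordinates in $A$ to zero and leaves those in $S$ unchanged, which gives the second. ∎

### 7.2 Proofs Related to Section 4.3

**Proof of Theorem 5.** We may assume that $t:=\sqrt\eta$ is below a small constant. By (3), $\|w\|_\infty\lesssim1$. Define a data-dependent comparison point by
$$
w'_y=w_y^*\quad(y\in S),\qquad w_y'=w_y\wedge t\quad(y\in A),
$$
and put $\delta=w-w'$. Then $w'\in\mathcal W$, $v\le w'\cdot b\le v+t$, and $\delta_y\ge0$ for $y\in A$.

If $\delta_y>0$, then $w_y\ge t$, and (3) gives $\pi_y-g_y(w)\le1/(nt)\le t$. If $\delta_y\le0$, then $(\pi_y-g_y(w))\delta_y\le0$. So (4) yields
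$$
c\,\mathbb E_n\frac{(\delta\cdot b)^2}{v+t}\le\bigl(g(w')-\pi\bigr)\cdot\delta+t\|\delta\|_1 . \tag{7}
$$
We now use monotonicity to bound $g(w')$ by averages of fixed functions.

*Present classes.* For $y\in S$,
$$
\mathbb E_n\frac{b_y}{v+t}\le g_y(w')\le\mathbb E_n\frac{b_y}v .
$$
Both bounds are averages of variables in $[0,1/\tau]$. Their means differ from $\mathbb E_Pb_y$ by at most $(\mathbb E_P|u-v|+t)/\tau\lesssim t$. Hence $|g_y(w')-\pi_y|\le N_y$ for a random variable with $\mathbb EN_y^2\lesssim t^2$.

*Absent classes.* For $y\in A$, put $f=b_y/(v+tb_y)$, with $f=0$ where $b_y=0$, and let $\varphi_y=\mathbb E_P[tb_yf]$. If $\delta_y>0$, then $w_y'=t$, and so $g_y(w')\le\mathbb E_nf$. We have
$$
0\le f\le1/t,\qquad vf=b_y-tb_yf,\qquad \mathbb E_P[vf^2]\le\varphi_y/t .
$$
By (5), (6) and the Cauchy–Schwarz inequality,
$$
\mathbb E_Qf\le\mathbb E_Pb_y-\varphi_y+2\sqrt{\frac{\varphi_y\mathbb E_Ph^2}t}+\frac{\mathbb E_Ph^2}t\le\pi_y-\frac34\varphi_y+Ct,
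$$
$$
\operatorname{Var}(\mathbb E_nf)\le\frac2n\Bigl(\frac{\varphi_y}t+\frac{\mathbb E_Ph^2}{t^2}\Bigr)\lesssim t(\varphi_y+t).
$$
Since $1/(nt)\le t$, Bernstein's inequality shows that for $x\ge t$,
$$
\Pr\bigl(\mathbb E_nf-\mathbb E_Qf>\varphi_y/4+x\bigr)\le e^{-cx/t}.
$$
Thus $N_y:=(\mathbb E_nf-\pi_y+\varphi_y/2)\vee0$ also satisfies $\mathbb EN_y^2\lesssim t^2$.

*Combining the bounds.* With $N=(N_y)_{y\in[M]}$, inequality (7) becomes
$$
c\,\mathbb E_n\frac{(\delta\cdot b)^2}{v+t}+\frac12\sum_{y\in A}\varphi_y\delta_y\lesssim(\|N\|+t)\|\delta\| . \tag{8}
$$
Next, $(\delta\cdot b)^2\le M\sum_y\delta_y^2b_y^2$. Moreover, $b_y\le v/\tau$ on $S$ and $0\le\delta_y\lesssim1$ on $A$. Therefore
$$
\mathbb E_P\frac{t(\delta\cdot b)^2}{v+t}\lesssim t\|\delta\|^2+\sum_{y\in A}\varphi_y\delta_y . \tag{9}
$$
The event of Lemma 2 fails with probability $\lesssim\eta$. On that event, (8) and (9) give
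$$
\|\delta\|^2\lesssim(\|N\|+t)\|\delta\|+t\|\delta\|^2 .
$$
For small $t$, it follows that $\|w-w^*\|\le\|\delta\|+\sqrt M\,t\lesssim\|N\|+t$. This proves the first bound. The other two follow from Proposition 3, because $\Pr(\|w-w^*\|\ge\tau/2)\lesssim\eta$. ∎

**Proof of Theorem 6.** Let $\mathcal X=[M]$, and let class $y$ have distribution $f_y=\frac12e_y+\frac1{2M}\mathbf 1$. Take $p$ uniform, $q=(\frac12,\frac12,0,\dots,0)$, $b=a$ and $\pi=p$. We compare this model with two alternatives that have the same $(b,\pi)$.

In the first, $(q_1,q_2)=(\frac12+s,\frac12-s)$ with $s=c/\sqrt n$. The Kullback–Leibler divergence between the laws of the target samples is $\lesssim ns^2$, hence at most $1/2$ for small $c$.

In the second, let $s=c\sqrt\varepsilon$. Replace $f_1$ by $(1-s)f_1+sf_2$, and set $q_1=1/(2-2s)$ and $q_2=1-q_1$. The target marginal is unchanged. The source conditional probabilities are bounded below and move by $O(s)$, so Assumption 3 holds. The probability $q(2|x)$ is multiplied by $(1-2s)/(1-s)$.

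All three models satisfy Assumptions 1, 2 and 4, and every feature point has target probability at least $1/(2M)$. In each alternative, both $w^*$ and $q(\cdot|x)$ move by $\gtrsim s$. Pinsker's inequality and Le Cam's two-point bound give a lower bound of order $s^2$ for both losses. The larger of the two values of $s^2$ is $\gtrsim\eta$. ∎

### 7.3 Proofs Related to Section 4.1

**Proof of Theorem 1.** Since $u\ge\tau a_y$ for $y\in S$, Assumption 4 gives $P_X(u\le s)\lesssim s^\beta\wedge1$. Therefore
$$
\mathbb E_P\frac t{u+t}=\int_0^\infty\frac{t\,P_X(u\le s)}{(s+t)^2}\,ds\lesssim\begin{cases}t^\beta,&\beta<1,\\t\log(e/t),&\beta=1,\\t,&\beta>1.\end{cases}
$$
In each case Proposition 2 applies with $t=\eta/r$. The CE bounds follow from Proposition 3 and Markov's inequality. ∎

**Proof of Theorem 2.** *A quadratic program.* Let $A=\{3,4\}$. For $\gamma\ge0$ define
$$
z_k=e_k+\gamma\mathbf 1\quad(k\in S),\qquad z_k=e_1+e_k+\gamma\mathbf 1\quad(k\in A),\qquad H_\gamma=\sum_kz_kz_k^\top .
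$$
Consider minimizing $\|H_\gamma\delta+e_4\|$ over the cone $T=\{\delta:\delta_3,\delta_4\ge0\}$. On the coordinates $(1,3,4)$,
$$
H_0=\begin{pmatrix}3&1&1\\1&1&0\\1&0&1\end{pmatrix},
$$
and $H_0$ is the identity on the others. The unique minimizer for $\gamma=0$ is $\delta=-\frac13e_1+\frac23e_3$, since there $H_0(H_0\delta+e_4)=\frac13e_4$. By continuity, we can fix $\gamma>0$ such that $H_\gamma$ is invertible and the minimizer satisfies
$$
\delta_3>0,\qquad\delta_2>\delta_1 . \tag{10}
$$

*Construction of the distributions.* Let $\mathbf 1_S$ be the indicator vector of $S$. Define $P^\circ$ on points $x_1,\dots,x_M$ by
$$
a(x_k)=\frac{z_k}{\mathbf 1\cdot z_k},\qquad P_X^\circ(x_k)\propto(\mathbf 1_S\cdot z_k)(\mathbf 1\cdot z_k).
$$
Let $p^\circ$ be its class probability vector, and put $w^\circ=\mathbf 1_S/(\mathbf 1_S\cdot p^\circ)$. The matrix $H:=\mathbb E_{P^\circ}[aa^\top/(w^\circ\cdot a)]$ is a positive multiple of $H_\gamma$. Hence the minimizer $\delta^\circ$ of $\|H\delta+e_4\|$ over $T$ satisfies (10).

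Let $\theta>0$ be a small constant, to be fixed below. Until then, no implicit constant depends on $\theta$. Put $s=\theta\rho$ and $m=s^\beta$. Add a point $x_0$, and set
$$
P_X=(1-m)P^\circ_X+m\,\mathrm{Dirac}(x_0),\qquad a(x_0)=s\mathbf 1+(1-Ms)e_4 .
$$
Let $Q$ be $P$ conditioned on $Y\in S$. Then $w^*=\mathbf 1_S/(\mathbf 1_S\cdot p)=w^\circ+O(m)$ and $Q_X(x_0)\lesssim ms$.

We have $\varepsilon\le c\rho^{2\beta}$, $1/n\le\rho^{1+\beta}$ and $\beta<1$. By taking the constant $c$ of the theorem small in terms of $\theta$, we may therefore assume that
$$
s\le m\le\theta,\qquad\sqrt\eta\le\theta m .
$$
Assumption 2 holds with fixed constants because $m\le1/2$. For $t$ below the smallest entry of $a(x_1),\dots,a(x_M)$, we have $P_X(a_y\le t)\le m\mathbf 1\{t\ge s\}\le t^\beta$. So Assumption 4 holds with a fixed $c_\beta$.

*Expansion of the residual.* With probability at least $3/4$, all empirical frequencies are within $Cn^{-1/2}$ of their means. By (5), $\|b(x_k)-a(x_k)\|\lesssim\sqrt\varepsilon$ for $k\ge1$.

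We claim that, with probability at least $3/4$, the point $x_0$ contributes $O(\theta m)$ to $g(w)$, uniformly for $w$ near $w^*$. There are two cases.

- If $t_0\ge n^{-1/(1+\beta)}$, then $s\le2\theta t_0$. Markov's inequality bounds the frequency of $x_0$ by $Cms$ with the required probability, while $w\cdot b(x_0)\gtrsim t_0$.
- Otherwise, $nQ_X(x_0)\lesssim ns^{1+\beta}\lesssim\theta$. So $x_0$ is not observed at all, with the required probability.

We work on the intersection of these two events. Uniformly over $\delta$ in any fixed bounded subset of $T$, a Taylor expansion gives
$$
g(w^*+m\delta)=(1-m)\,\mathbb E_{P^\circ}\frac{u\,a}{u+m\,\delta\cdot a}+O(\theta m)=(1-m)p^\circ-mH\delta+O(\theta m).
$$
Since $\pi=(1-m)p^\circ+me_4+O(\theta m)$, we obtain
$$
g(w^*+m\delta)-\pi=-m(H\delta+e_4)+O(\theta m). \tag{11}
$$

*Location of the minimizer.* At $\delta=0$, (11) gives $\|g(w^*)-\pi\|\lesssim m$. The points $x_1,\dots,x_M$ have frequencies $\gtrsim1$, and their classifier outputs are close to a fixed basis. Hence the smallest eigenvalue of $\mathbb E_n[bb^\top]$ is $\gtrsim1$. Lemma 1 with $w'=w^*$ now shows that $\widehat\delta:=(\widehat w-w^*)/m\in T$ is bounded by a constant.

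Comparing $\widehat w$ with the feasible point $w^*+m\delta^\circ$ in (11) gives
$$
\|H\widehat\delta+e_4\|\le\|H\delta^\circ+e_4\|+C\theta .
$$
By the projection inequality for the convex set $HT$,
$$
\|H(\widehat\delta-\delta^\circ)\|^2\le\|H\widehat\delta+e_4\|^2-\|H\delta^\circ+e_4\|^2\lesssim\theta .
$$
For small $\theta$, (10) and $w^*_1=w^*_2$ imply that $\widehat w_3\gtrsim m$ and $\widehat w_2-\widehat w_1\gtrsim m$. In particular, $\|\widehat w-w^*\|\gtrsim m$.

*The risks.* The point $x_1$ has target probability $\gtrsim1$. There, $q(3|x_1)=0$ while $\widehat q_{\widehat w}(3|x_1)\gtrsim m$. Consequently,
$$
\mathcal E(\widehat w)\gtrsim-\log\bigl(1-\widehat q_{\widehat w}(3|x_1)\bigr)\gtrsim m .
$$
After pruning, the log-odds of class 2 against class 1 at $x_1$ are still wrong by $\log(\widehat w_2/\widehat w_1)+O(\theta m)$. This is $\gtrsim m$ for small $\theta$. Both true conditional probabilities are bounded below, so Pinsker's inequality gives $\mathcal E(\widehat w^\flat)\gtrsim m^2$. Fixing $\theta$ makes $m\asymp\rho^\beta$.

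*Sharpness in terms of $\eta$.* Given $\varepsilon$ and $n$, let $t_1=c'\varepsilon^{1/(1+\beta)}$ with $c'$ small, and take $\pi=p$. If $t_1<n^{-1/(1+\beta)}$, use $t_0=0$ and $b=a$. Otherwise use $t_0=t_1$, and let $b=a$ except that $b(x_0)=t_0\mathbf 1+(1-Mt_0)e_4$. Since $s\le t_0$, the source error of this classifier is $\lesssim mt_0\le t_0^{1+\beta}$. For small $\eta$, it is below both $\varepsilon$ and $c\rho^{2\beta}$. In either case $\rho\asymp\eta^{1/(1+\beta)}$. ∎

**Proof of Theorem 3.** We use two classical facts. First, let i.i.d. nonnegative variables have tail probability asymptotic to $C_1z^{-\kappa}$ with $1<\kappa<2$. Then their centered average, multiplied by $n^{1-1/\kappa}$, converges to the mean-zero stable law with Lévy measure $\kappa C_1z^{-\kappa-1}dz$ on $(0,\infty)$ [6, Section XVII.5]. Second, this law has a density and gives mass $1-1/\kappa$ to $(0,\infty)$ [19].

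*The residual at $w^*$.* The hypothesis implies $P_X(u=0)=0$, so $\mathbb E_Q[a/u]=p$ by (2). Integration by parts gives
$$
Q_X(u\le t)=\mathbb E_P[u\mathbf 1\{u\le t\}]\sim\frac{c_0\beta}{1+\beta}t^{1+\beta}.
$$
Since $1-u/\tau\le a_M\le1$, it follows that $Q_X(a_M/u>z)\sim\frac{c_0\beta}{1+\beta}z^{-1-\beta}$. Put $r_n=n^{-\beta/(1+\beta)}$ and $\zeta_n=g_M(w^*)-p_M$. Then $\zeta_n/r_n\to Z$ in distribution. The other coordinates of $g(w^*)$ are averages of bounded variables, so
$$
g(w^*)-p=\zeta_ne_M+o_P(r_n). \tag{12}
$$

*Linearization.* The first $M-1$ rows of $B$ form a positive definite matrix, so $B^\top B$ is invertible. Also $Bw_S^*=p$, so $B^\top e_M\ne0$ and $\omega\ne0$. If $w_M=0$, then
$$
\Bigl|\frac{w\cdot a}u-1\Bigr|\le\frac{\|w-w^*\|}\tau . \tag{13}
$$
By the law of large numbers, the columns of $J(w^*)$ indexed by $S$ converge to $B$. By (13), the same holds for $J(w)$, uniformly over any shrinking neighborhood of $w^*$ in the face $\{w_M=0\}$.

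Proposition 2 with $t=n^{-1/(1+\beta)}$ gives $\widehat w-w^*=O_P(r_n)$. Theorem 5 gives $w^{(0)}-w^*=O_P(n^{-1/2})=o_P(r_n)$. With probability tending to one, $F$ has a minimizer, both estimators are positive on $S$, and the vectors $a(X_i)$ span $\mathbb R^M$. We work on this event and apply Proposition 1.

*The solvable case.* Here $\widehat w=w^{(0)}=w^*+o_P(r_n)$. By monotonicity and (13),
$$
p_M=g_M(w^{(0)})\le g_M(w^{(0)}_S,0)=g_M(w^*)+o_P(r_n).
$$
Hence $\zeta_n\ge-o_P(r_n)$.

*The unsolvable case.* Here $\widehat w_M=w^{(0)}_M=0$. From $g_M(w^{(0)})\le p_M$ and (13), we get $\zeta_n\le o_P(r_n)$. Put $\delta=\widehat w_S-w_S^*$. By (12) and the linearization,
$$
g(\widehat w)-p=\zeta_ne_M-B\delta+o_P(r_n).
$$
The partial derivatives of $F$ in the coordinates $S$ vanish at $\widehat w$. This gives $B^\top(\zeta_ne_M-B\delta)=o_P(r_n)$, that is, $\delta=\zeta_n\omega+o_P(r_n)$.

In both cases, $\widehat w-w^*=(\zeta_n\wedge0)(\omega,0)+o_P(r_n)$, which proves the limit law. Since $Z$ has no atom at zero, the event of solvability differs from $\{\zeta_n>0\}$ with vanishing probability. Its probability therefore tends to $\Pr(Z>0)=\beta/(1+\beta)$. ∎

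### 7.4 Proofs Related to Section 4.2

**Proof of Theorem 4.** We reduce from positive one-in-three satisfiability, which is NP-complete [12], [7, Problem LO4]. An instance has $V$ Boolean variables and $\ell$ clauses, each a set of three variables. It asks for an assignment with exactly one true variable in every clause. We may assume that the instance is larger than any fixed constant.

*Construction.* Introduce classes $j^+,j^-,j^0$ for each variable $j$, and classes $I^+,I^-$ for each clause $I$. Thus $M=3V+2\ell$. Put $K=M^k$ with $k=\lceil6/\xi\rceil$, so that $K\ge200M$.

Since $b/(w\cdot b)$ is invariant under rescaling of $b$, we list the sample vectors without normalizing them. For each variable $j$, take $K$ copies of $e_{j^+}+e_{j^-}$ and one copy of each of
$$
\tfrac{2K}3e_{j^0}+2e_{j^+}+e_{j^-},\qquad\tfrac{2K}3e_{j^0}+e_{j^+}+2e_{j^-}.
$$
For each clause $I$, take one copy of each of
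$$
Ke_{I^+}+\sum_{j\in I}e_{j^+},\qquad2Ke_{I^-}+\sum_{j\in I}e_{j^-}.
$$
Call these vectors $b_1,\dots,b_n$. Then $K\le n\le KM$. Define
$$
G(w)=\frac1K\sum_{i=1}^n\frac{b_i}{w\cdot b_i}.
$$
By homogeneity, $G$ has the same range as $(g_y/\pi_y)_y=Mg$.

*Satisfiable instances.* Given a solution $x\in\{0,1\}^V$, put $w_{j^+}=x_j$ and $w_{j^-}=1-x_j$, and set all other weights to zero. Every denominator is at least one. Direct substitution gives
$$
G_{j^0}=G_{I^+}=G_{I^-}=1,\qquad1\le G_{j^\pm}\le1+\frac{3+\ell}K .
$$
So $\|G(w)-\mathbf 1\|_\infty\le M/K$.

*Approximate matches give solutions.* Suppose that $\|G(w)-\mathbf 1\|_\infty\le1/100$. Put $s_j=w_{j^+}+w_{j^-}$ and $x_j=w_{j^+}/s_j$. Then $1/s_j\le G_{j^+}\le1.01$. Since $w_{j^0}\ge0$,
$$
0.99\le G_{j^0}\le\frac2{3s_j}\Bigl(\frac1{1+x_j}+\frac1{2-x_j}\Bigr)\le\frac{2.02}{2+x_j(1-x_j)}.
$$
Thus $x_j(1-x_j)<0.041$, and $x_j$ is within $0.05$ of $0$ or $1$. Round $x_j$ accordingly. A true variable then has $w_{j^+}>0.94$, and a false variable has $w_{j^-}>0.94$.

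The inequalities $G_{I^\pm}\ge0.99$ imply
$$
\sum_{j\in I}w_{j^+}\le\frac1{0.99},\qquad\sum_{j\in I}w_{j^-}\le\frac2{0.99}.
$$
So each clause has at most one true variable and at most two false variables. The rounded assignment is therefore a solution.

*Strict positivity.* Add $\gamma\mathbf 1$ to every $b_i$, where $\gamma=K^{-6}$, and call the resulting map $G'$. Suppose that either $G(w)$ or $G'(w)$ is within $1/2$ of $\mathbf 1$ in the maximum norm. The inner product of that vector with $w$ is $n/K\le M$, so $\|w\|_1\le2M$. Each $b_i$ has an entry at least one, so the corresponding denominators are at least $2/(3K)$.

The perturbation changes each denominator by at most $2M\gamma$. Hence the denominators of both versions are at least $1/(2K)$. All entries of $b_i$ are at most $2K$, so
$$
\|G'(w)-G(w)\|_\infty\le\frac nK\bigl(2K\gamma+16MK^3\gamma\bigr)\le\frac1K .
$$
For the perturbed sample, a satisfiable instance thus admits relative error at most $2M/K$. An unsatisfiable instance has relative error at least $1/200$ at every $w$.

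*The gap.* Since $M\le n^{\xi/6}$, we have $2M/K\le2M^2/n\le n^{-1+\xi}$ for large instances. Moreover, $\min F\le4M/K^2$ in the satisfiable case, and $\min F\ge(200M)^{-2}$ otherwise. The ratio of these bounds is at least an absolute constant times $n^2/M^5$, which exceeds $n^{2-\xi}$ for large instances. The construction has polynomial size for fixed $\xi$. ∎

## 8 Conclusion

Class probability matching agrees with maximum likelihood whenever its equations can be solved. When classes are absent, the equations often have no solution, and fitting them approximately moves the error of the absent classes onto the others. For $\beta\in(0,1)$, this raises the optimal CE rate to the power $\beta/(1+\beta)$ in the worst case. Approximate fitting is also NP-hard. Smoothing and pruning restore tractability and the minimax rate.

Our constants depend on the number of classes, and pruning uses a known lower bound on the nonzero class probabilities. We have not shown that the logarithm at $\beta=1$ is necessary. The negative results are worst-case or asymptotic, so they do not exclude good performance of CPM on particular datasets.

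## References

[1] A. Alexandari, A. Kundaje and A. Shrikumar. Maximum likelihood with bias-corrected calibration is hard-to-beat at label shift adaptation. *ICML*, 2020.

[2] D. W. K. Andrews. Generalized method of moments estimation when a parameter is on a boundary. *Journal of Business & Economic Statistics*, 20, 2002.

[3] K. Azizzadenesheli, A. Liu, F. Yang and A. Anandkumar. Regularized learning for domain adaptation under label shifts. *ICLR*, 2019.

[4] H. Battey, P. McCullagh and D. Xiang. Non-standard boundary behaviour in two-component mixture models. arXiv preprint, 2024.

[5] T. Bos and J. Schmidt-Hieber. Convergence rates of deep ReLU networks for multiclass classification. *Electronic Journal of Statistics*, 16, 2022.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

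[8] S. Garg, Y. Wu, S. Balakrishnan and Z. C. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

[9] Z. C. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

[10] S. Maity, Y. Sun and M. Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. *Journal of Machine Learning Research*, 23, 2022.

[11] M. Saerens, P. Latinne and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 14, 2002.

[12] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[13] S. G. Self and K.-Y. Liang. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association*, 82, 1987.

[14] M. Šulc and J. Matas. Improving CNN classifiers by estimating test-time priors. *ICCV Workshops*, 2019.

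[15] D. Tasche. Exact fit of simple finite mixture models. *Journal of Risk and Financial Management*, 7, 2014.

[16] H. Wen, A. Betken and H. Hang. Class probability matching using kernel methods for label shift adaptation. arXiv:2312.07282, 2023.

[17] H. Wen, A. Betken and H. Hang. Optimal learning of kernel logistic regression for complex classification scenarios. *ICLR*, 2025.

[18] K. Zhang, B. Schölkopf, K. Muandet and Z. Wang. Domain adaptation under target and conditional shift. *ICML*, 2013.

[19] V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.

[20] Rare or absent? Label-shift correction for source-free domain adaptation with possibly missing classes. arXiv:2612.46109.
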